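\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\proj}{\boldsymbol{\Pi}_\perp}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}

\title{A Short Proof of the Projected Rate of Deflated Q-Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of D.~Lee: the switching family of
rank-one deflated Q-value iteration (Q-VI) has the same joint spectral radius
(JSR) as the projected switching family of standard Q-VI, and this number bounds
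the convergence rate of every deflated trajectory. The proof rests on one
observation. Multiplying a deflated error matrix by the centering projection on
the right leaves it unchanged, and multiplying on the left produces the
projected matrix. A product of deflated matrices is therefore a product of
projected matrices with only its leftmost factor replaced. The JSR identity and
the finite-time error bound follow together, for every weighting distribution,
and the same argument allows the weights to change at each iteration.
\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a finite discounted Markov decision process
(MDP) by repeatedly applying the Bellman optimality operator $F$. Its worst-case
rate of convergence is the discount factor $\gamma$, and an error proportional
to the all-ones vector $\one$ attains this rate. Deflated Q-VI cancels such
errors by the update
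\begin{equation}\label{eq:update}
Q_{k+1}=F(Q_k)+\frac{\gamma}{1-\gamma}\,d^\top\bigl(F(Q_k)-Q_k\bigr)\one,
\end{equation}
where $d$ is a probability distribution on state-action pairs.

Lee~\cite[Theorems~1--3]{lee-deflated} proved that the switching family of
\eqref{eq:update} has joint spectral radius (JSR) equal to the projected JSR
$\bar\rho\le\gamma$ of standard Q-VI, and obtained a corresponding finite-time
error bound. That proof derives coupled recursions for the mean and the centered
part of the error. It then applies the JSR formula for block triangular
families, which is proved by estimating a convolution sum in the off-diagonal
block. The finite-time bound takes a separate estimate of each component.
Nonuniform $d$ takes a second derivation and a similarity between an oblique and
an orthogonal projected family.

All of these steps can be replaced by two identities. If $B_\mu$ is the error
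matrix of \eqref{eq:update} under a policy $\mu$, $\bar A_\mu$ is the projected
matrix of standard Q-VI, and $\proj$ is the centering projection, then
\[
B_\mu\proj=B_\mu,\qquad \proj B_\mu=\bar A_\mu .
\]
They are used as follows.
\begin{enumerate}[(1)]
\item Inserting $\proj$ between consecutive factors shows that deflated products
of length $k$ are at least as large as projected products of length $k$, and at
most a constant times projected products of length $k-1$
(Proposition~\ref{prop:compare}).
\item This comparison gives all three of Lee's theorems at once
(Theorem~\ref{thm:main}). Nothing about the JSR is assumed except that it is
well defined.
\item Neither $\proj$ nor $\bar A_\mu$ involves $d$. The result therefore
extends, with the same proof, to weights that vary arbitrarily in time
(Theorem~\ref{thm:varying}), a case not covered in~\cite{lee-deflated}.
\end{enumerate}

\section{Related Work}

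Extrapolating value iteration along $\one$ goes back to the error bounds of
MacQueen~\cite{macqueen}, and Bertsekas~\cite{bertsekas} treated more general
directions. Kolarijani et al.~\cite{kolarijani} use the correction in
\eqref{eq:update} with adaptive weights and guarantee the rate of ordinary value
iteration. A related spectral deflation is studied in~\cite{ddvi}. It is a
familiar feature of all-ones corrections that they only shift the ordinary
iterates by constants, so that only the last correction matters. This can be
seen, for instance, in the proof of~\cite[Lemma~9]{lee-deflated}, and the
product identity below is its matrix counterpart. Rates better than $\gamma$
under ergodicity assumptions are also known, for relative
values~\cite{morton,bray} and for extrapolated values~\cite{chow}.

Studying products of stochastic matrices through a JSR modulo $\one$ is a
standard method; see~\cite{daubechies} and, for a recent account,~\cite{ofir}.
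Lee~\cite{lee-beyond} applied it to Q-VI. The linearization of the Bellman
maximum by a stochastic policy and the argument for $\bar\rho\le\gamma$ are
taken from that work and are reproved here. The passage from stochastic to
deterministic policies is the usual convexity argument
behind~\cite[Prop.~1.8]{jungers}.

The closest work is~\cite{lee-deflated}, to which Theorem~\ref{thm:main} is due.
The later analysis of heavy-ball Q-VI~\cite{lee-heavy} also proceeds by
triangular decomposition. The present note uses instead the regrouping of
factors that is familiar from the comparison of $XY$ with $YX$~\cite{flanders}.
In Lee's coordinates, $B_\mu\proj=B_\mu$ says that the first block column
vanishes. What is added here is the observation that this fact settles the
theorem directly.

\section{Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix
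norm, and $\Delta_n$ is the set of probability vectors in $\R^n$. The centering
projection $\proj:=I-\frac1n\one\one^\top$ satisfies $\proj\one=0$,
$\proj^2=\proj$ and $\|\proj\|\le1$.

\subsection{Discounted MDP and Q-value iteration}
Fix finite state and action sets $\calS$ and $\calA$, a transition kernel $P$,
expected rewards $R$, and a discount factor $\gamma\in(0,1)$. Q-functions are
vectors in $\R^n$, where $n:=|\calS||\calA|$. A stochastic policy $\mu$ assigns
to each state $s$ a distribution $\mu(\cdot\mid s)$ on $\calA$. It is
deterministic if all these distributions are point masses, and $\Theta$ denotes
the finite set of such policies. The Bellman optimality operator
\[
F(Q)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a')
\]
contracts $\|\cdot\|_\infty$ by the factor $\gamma$ and has a unique fixed point
$Q^\star$~\cite{puterman}. Standard Q-VI iterates $F$. Since
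$F^k(Q^\star+\one)=Q^\star+\gamma^k\one$, its worst-case rate is exactly
$\gamma$.

\section{Switching system model}

\subsection{Joint spectral radius and the projected family}
The JSR of a bounded family $\calH$ of square matrices is
\[
\rho(\calH):=\lim_{k\to\infty}\ \sup_{H_1,\dots,H_k\in\calH}
\|H_k\cdots H_1\|^{1/k}.
\]
The limit exists by submultiplicativity. By equivalence of norms, it depends on
neither the norm nor the basis~\cite{rota,jungers}.

For a stochastic policy $\mu$, define the matrices $A_\mu$ and $\bar A_\mu$ by
\[
(A_\mu x)(s,a):=\gamma\sum_{s',a'}P(s'\mid s,a)\,\mu(a'\mid s')\,x(s',a'),
\qquad
\bar A_\mu:=\proj A_\mu\proj .
\]
Thus $A_\mu$ is nonnegative and $A_\mu\one=\gamma\one$. The \emph{projected JSR}
is
\[
\bar\rho:=\lim_{k\to\infty}m_k^{1/k},
\qquad
m_k:=\max_{\pi_1,\dots,\pi_k\in\Theta}\|\bar A_{\pi_k}\cdots\bar A_{\pi_1}\|,
\qquad m_0:=1 .
\]
The products of positive length annihilate $\one$, so restricting them to
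$\operatorname{span}(\one)^\perp$, as in~\cite{lee-deflated}, does not change
their norms.

\subsection{Exact switching representation of deflated Q-VI}
Fix $d\in\Delta_n$ and set
\[
B_\mu:=A_\mu+\frac{\gamma}{1-\gamma}\,\one d^\top(A_\mu-I),
\qquad
\rho_d:=\rho\bigl(\{B_\mu:\mu\text{ stochastic}\}\bigr).
\]
The next lemma says that these matrices propagate the error exactly. Its proof,
like the others, is in the appendix.

\begin{lemma}[Exact error recursion]\label{lem:error}
Let $Q_k$ follow \eqref{eq:update} and let $e_k:=Q_k-Q^\star$. For each $k\ge0$
there is a stochastic policy $\mu_k$ with $e_{k+1}=B_{\mu_k}e_k$.
\end{lemma}

The number $\rho_d$ is the JSR studied in~\cite{lee-deflated}, where it is
called $\rho_{\rm def}$ when $d=\one/n$. That paper writes a vector $x$ in the
coordinates $a=d^\top x$ and $z=\boldsymbol\Pi_dx$, with
$\boldsymbol\Pi_d:=I-\one d^\top$. Directly from the definition, $B_\mu\one=0$,
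$\boldsymbol\Pi_dB_\mu=\boldsymbol\Pi_dA_\mu$, and
$d^\top B_\mu z=d^\top A_\mu z/(1-\gamma)$ when $d^\top z=0$. In those
coordinates $B_\mu$ is therefore Lee's augmented matrix
\[
D_\mu=\begin{bmatrix}
0&\frac1{1-\gamma}d^\top A_\mu\\[2pt]
0&\boldsymbol\Pi_dA_\mu\boldsymbol\Pi_d
\end{bmatrix}.
\]
This only matches the notation of the two papers. The proofs do not use these
coordinates.

\section{JSR reduction}

The matrices $B_\mu$ have uniformly bounded entries. Choose $L>0$ with
$\|B_\mu\|\le L$ for all $\mu$, and let
\[
b_k:=\sup_{\mu_1,\dots,\mu_k\text{ stochastic}}\|B_{\mu_k}\cdots B_{\mu_1}\| .
\]
The deflated and projected families can be compared at every product length.

\begin{proposition}[Product comparison]\label{prop:compare}
For every stochastic policy $\mu$,
\begin{equation}\label{eq:key}
B_\mu\proj=B_\mu,\qquad \proj B_\mu=\proj A_\mu=\bar A_\mu .
\end{equation}
Consequently, for every $k\ge1$,
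\begin{equation}\label{eq:compare}
m_k\le b_k\le L\,m_{k-1}.
\end{equation}
\end{proposition}

Taking $k$-th roots leads to the main theorem.

\begin{theorem}[{Lee~\cite[Theorems~1--3]{lee-deflated}}]\label{thm:main}
For every $d\in\Delta_n$,
\[
\rho_d=\bar\rho\le\gamma .
\]
Moreover, for every $\beta>\bar\rho$ there is $C_\beta>0$ such that all
trajectories of \eqref{eq:update} satisfy
\begin{equation}\label{eq:rate}
\|Q_k-Q^\star\|\le C_\beta\,\beta^{k-1}\,\|\proj(Q_0-Q^\star)\|,
\qquad k\ge1 .
\end{equation}
In particular, $\limsup_{k\to\infty}\|Q_k-Q^\star\|^{1/k}\le\bar\rho$.
\end{theorem}

The guaranteed rate of deflated Q-VI thus never exceeds the worst-case rate
$\gamma$ of standard Q-VI, and it is strictly better whenever $\bar\rho<\gamma$.
Since every trajectory converges to $Q^\star$, the update has no other fixed
point. By \eqref{eq:rate}, an initial error proportional to $\one$ is gone after
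one step. The one-step lag in \eqref{eq:compare} cannot be removed, as the MDP
of~\cite[Example~1]{lee-deflated} shows.

\begin{example}
With one state and two actions, a policy is a vector $\mu\in\Delta_2$, and
\[
A_\mu=\gamma\one\mu^\top,\qquad \bar A_\mu=0,\qquad
B_\mu=\frac{\gamma}{1-\gamma}\one(\mu-d)^\top .
\]
Hence $m_1=0<b_1$, while \eqref{eq:compare} gives $b_2=0$. Deflated Q-VI reaches
$Q^\star$ in at most two steps.
\end{example}

The proof of Theorem~\ref{thm:main} yields
$C_\beta=L\sup_{k\ge0}m_k\beta^{-k}$. The theorem needs no particular value of
$L$, but the following one recovers the explicit constant
of~\cite[Lemma~11]{lee-deflated} in a slightly improved form.

\begin{lemma}[Explicit constant]\label{lem:constant}
One may take $L=\sqrt{2n}\,\gamma/(1-\gamma)$ for every $d\in\Delta_n$, and
$L=\sqrt n\,\gamma/(1-\gamma)$ for $d=\one/n$.
\end{lemma}

\section{Generalized deflated Q-VI}

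Now let the weights vary, as they do in~\cite{kolarijani}:
\begin{equation}\label{eq:varying}
Q_{k+1}=F(Q_k)+\frac{\gamma}{1-\gamma}\,d_k^\top\bigl(F(Q_k)-Q_k\bigr)\one,
\qquad d_k\in\Delta_n .
\end{equation}
The vector $d_k$ may depend on the whole history and need not converge. Write
$B_{\mu,d}$ for $B_\mu$ to display its dependence on $d$.

\begin{theorem}[Time-varying weights]\label{thm:varying}
The family $\{B_{\mu,d}:\mu\text{ stochastic},\ d\in\Delta_n\}$ has JSR
$\bar\rho$. For every $\beta>\bar\rho$, all trajectories of \eqref{eq:varying}
satisfy \eqref{eq:rate}, with a constant independent of $(d_k)$.
\end{theorem}

\section{Conclusion}

A deflated step ignores constant shifts of its input and differs from a standard
step by a constant shift of its output. These two facts make deflated and
projected products agree except in one factor, and one bounded factor cannot
increase an exponential rate. Lee's JSR identity and error bound follow, whether
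the weights are uniform, fixed, or chosen adaptively.

\appendix

\section{Proof of the exact error recursion}

\noindent\textbf{Restatement of Lemma~\ref{lem:error}.}
Along \eqref{eq:update}, $e_{k+1}=B_{\mu_k}e_k$ for some stochastic policy
$\mu_k$.

\begin{proof}
Since $Q_k=Q^\star+e_k$, at every state $s$ we have
\[
\min_a e_k(s,a)\le\max_aQ_k(s,a)-\max_aQ^\star(s,a)\le\max_ae_k(s,a).
\]
The middle term is therefore the average of $e_k(s,\cdot)$ under some
distribution $\mu_k(\cdot\mid s)$. Hence
$F(Q_k)-Q^\star=F(Q_k)-F(Q^\star)=A_{\mu_k}e_k$ and
$F(Q_k)-Q_k=(A_{\mu_k}-I)e_k$. Substituting both into \eqref{eq:update} gives
the claim.
\end{proof}

\section{Proof of the product comparison}\label{app:compare}

\noindent\textbf{Restatement of Proposition~\ref{prop:compare}.}
One has $B_\mu\proj=B_\mu$ and $\proj B_\mu=\proj A_\mu=\bar A_\mu$, and
$m_k\le b_k\le Lm_{k-1}$ for $k\ge1$.

\begin{proof}
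We have $B_\mu\one=\gamma\one+\frac{\gamma}{1-\gamma}(\gamma-1)\one=0$, so
$B_\mu\proj=B_\mu$. Since $\proj\one=0$, it follows that
$\proj A_\mu=\proj B_\mu=\proj B_\mu\proj=\bar A_\mu$. This is \eqref{eq:key}.
Inserting $\proj$ between consecutive factors now gives
\begin{equation}\label{eq:products}
B_{\mu_k}\cdots B_{\mu_1}=B_{\mu_k}\,\bar A_{\mu_{k-1}}\cdots\bar A_{\mu_1},
\qquad
\proj B_{\mu_k}\cdots B_{\mu_1}=\bar A_{\mu_k}\cdots\bar A_{\mu_1}.
\end{equation}
The second identity gives $m_k\le b_k$. The first gives $b_k\le Lm_{k-1}$,
because $\|\bar A_{\mu_{k-1}}\cdots\bar A_{\mu_1}\|\le m_{k-1}$ holds for
stochastic policies too. Indeed, the product is affine in each single
distribution $\mu_j(\cdot\mid s)$, so by convexity of the norm these
distributions can be replaced one at a time by point masses without decreasing
the norm.
\end{proof}

\section{Proof of the JSR and convergence rate theorem}\label{app:main}

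\noindent\textbf{Restatement of Theorem~\ref{thm:main}.}
One has $\rho_d=\bar\rho\le\gamma$, the bound \eqref{eq:rate} holds for every
$\beta>\bar\rho$, and $\limsup_k\|e_k\|^{1/k}\le\bar\rho$.

\begin{proof}
Let $\beta>\bar\rho$. Since $m_k^{1/k}\to\bar\rho$, the constant
$C_\beta:=L\sup_{k\ge0}m_k\beta^{-k}$ is finite, and \eqref{eq:compare} gives
\[
m_k\le b_k\le C_\beta\beta^{k-1}.
\]
By Lemma~\ref{lem:error} and \eqref{eq:key},
$e_k=B_{\mu_{k-1}}\cdots B_{\mu_0}\proj e_0$ for $k\ge1$. Thus
$\|e_k\|\le b_k\|\proj e_0\|$, which proves \eqref{eq:rate}. Taking $k$-th
roots, letting $k\to\infty$, and then letting $\beta\downarrow\bar\rho$ gives
both $\rho_d=\bar\rho$ and $\limsup_k\|e_k\|^{1/k}\le\bar\rho$.

Finally, \eqref{eq:key} gives $\bar A_\mu\proj=\bar A_\mu=\proj A_\mu$, so
$\bar A_{\pi_k}\cdots\bar A_{\pi_1}=\proj A_{\pi_k}\cdots A_{\pi_1}$. Each row
of $A_{\pi_k}\cdots A_{\pi_1}$ is nonnegative with sum $\gamma^k$, and so has
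Euclidean length at most $\gamma^k$. Hence $m_k\le\sqrt n\,\gamma^k$ and
$\bar\rho\le\gamma$.
\end{proof}

\section{Proof of the explicit constant}

\noindent\textbf{Restatement of Lemma~\ref{lem:constant}.}
One has $\|B_\mu\|\le\sqrt{2n}\,\gamma/(1-\gamma)$, and $2n$ can be replaced by
$n$ when $d=\one/n$.

\begin{proof}
The matrix $S:=\bigl((1-\gamma)I+\gamma\one d^\top\bigr)(A_\mu/\gamma)$ is a
product of two row-stochastic matrices, and
$B_\mu=\frac{\gamma}{1-\gamma}(S-\one d^\top)$. Each row of $S-\one d^\top$ is
therefore $(p-d)^\top$ for some $p\in\Delta_n$. In general
$\|p-d\|^2\le\|p\|^2+\|d\|^2\le2$, and for $d=\one/n$ we have
$\|p-d\|^2=\|p\|^2-1/n\le1$. Summing over the rows bounds the squared Frobenius
norm, which dominates $\|S-\one d^\top\|^2$.
\end{proof}

\section{Proof of the time-varying theorem}

\noindent\textbf{Restatement of Theorem~\ref{thm:varying}.}
The family of all $B_{\mu,d}$ has JSR $\bar\rho$, and \eqref{eq:rate} holds
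along \eqref{eq:varying}, uniformly in $(d_k)$.

\begin{proof}
Lemma~\ref{lem:error} concerns a single step, so $e_{k+1}=B_{\mu_k,d_k}e_k$.
Every $B_{\mu,d}$ satisfies \eqref{eq:key} with the same $\proj$ and
$\bar A_\mu$. Hence \eqref{eq:products} remains true when each factor has its
own $d$. Lemma~\ref{lem:constant} supplies one value of $L$ for all $d$. The
proofs in Appendices~\ref{app:compare} and~\ref{app:main} now apply word for
word, with the supremum defining $b_k$ taken over the weights as well as the
policies.
\end{proof}

\end{document}
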